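\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Reg}{\mathbf{R}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Mart}{\mathrm{Mart}}
\title{Online Learning: Which Costs Admit No Regret?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which functions $B(z_1,\ldots,z_T)$ of a payoff sequence can replace cumulative loss in online learning. For all symmetric costs with bounded differences, on arbitrary payoff sets, we give a necessary and sufficient condition for regret to vanish in every game with finitely many actions. We then show that regret $o(1/\log T)$ against just two experts forces the cost to be asymptotically a monotone function of a cumulative loss. This threshold is sharp: empirical entropy is far from every such function, yet it is learnable at rate $1/\log T$. For Lipschitz functions of the average in a Banach space, such exceptions exist exactly when the space has trivial type. Finally, we characterize the learnable Lipschitz functionals of the path of partial sums. Such a functional has regret $O(\sqrt{\log N/T})$ with $N$ actions if the best present choice does not depend on the future. Otherwise its regret stays bounded away from zero.
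\end{abstract}

\section{Introduction}

Most of online learning evaluates a sequence of decisions by the sum of its losses. Rakhlin, Sridharan and Tewari \cite{RST} replaced the sum by a general cost $B$ and bounded the value of the resulting game by their Triplex Inequality. They attribute the underlying question to Peter Bartlett: what must be true of a function for it to be minimizable one coordinate at a time, against an adversary?

The Triplex Inequality gives sufficient conditions. When $B$ is a sum of bounded losses, they hold in every game with finitely many actions. For non-additive costs, the known positive results rely on a special relation between the cost and the game, and the known negative results treat particular costs. To our knowledge, it has not been determined which costs share the universality of the sum.

This paper determines them for two large classes of costs. There are three contributions.
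\begin{itemize}
\item We characterize the learnable symmetric costs with bounded differences (Theorem~\ref{thm:char}). No convexity, smoothness or dimension bound is assumed. Two quantities must vanish. One is the martingale term of the Triplex Inequality. The other measures how far the remaining payoffs can reverse the ranking of two blocks of payoffs.
\item We show that learnability at any rate faster than $1/\log T$ forces additivity, and that this rate is the exact threshold (Theorem~\ref{thm:rigid}). For functions of the average, the rate assumption can be dropped if and only if the payoff space has nontrivial type (Theorem~\ref{thm:type}). A fixed statistic of the empirical distribution is learnable if and only if it is a monotone function of an expected loss (Corollary~\ref{cor:fixed}). Thus expected utility can be derived from the requirement of no regret.
\item We characterize the learnable Lipschitz functionals of the path of partial sums (Theorem~\ref{thm:path}). Here order matters, and many non-additive costs can be learned at the usual rate. One example is the final state of a scalar controlled differential equation, stable or not.
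\end{itemize}

The results concern learnability in all games, so a cost that fails our conditions may still be learnable in a particular game. Order-dependent costs that are not path functionals are left open.

Section~\ref{sec:setting} defines the game. Section~\ref{sec:sym} states the results for symmetric costs, and Section~\ref{sec:tech} gives the lemmas behind them. Section~\ref{sec:path} treats order-dependent costs. Examples and earlier work are discussed in Section~\ref{sec:examples}. The longer proofs are in the appendix.

\section{The Setting}\label{sec:setting}

Fix a set $\cH$ of payoffs, a bounded cost $B:\cH^T\to\reals$, and $N\ge2$ actions, also called experts. On round $t=1,\ldots,T$:
\begin{itemize}
\item the learner announces a distribution $q_t$ on $[N]$;
\item the adversary chooses $x_t\in\cH^N$;
\item the learner draws $f_t\sim q_t$ and receives $z_t=x_t(f_t)$. Both players observe $f_t$ and $x_t$.
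\end{itemize}
The regret and the value are
\[
\Reg_T=B(z_1,\ldots,z_T)-\min_{i\in[N]}B(x_1(i),\ldots,x_T(i)),\qquad
\Val_T(B,N)=\inf_{q_1}\sup_{x_1}\E_{f_1}\cdots\inf_{q_T}\sup_{x_T}\E_{f_T}\Reg_T .
\]
This is the game of \cite{RST} with constant departure mappings. Every game with $N$ actions and payoffs in $\cH$ arises from it by restricting the adversary. The value is nonnegative, since the adversary can make all experts identical. Both $B$ and $\cH$ may depend on $T\ge2$.

\begin{definition}
A sequence of costs is \emph{learnable} if $\Val_T(B,N)\to0$ for every fixed $N$.
\end{definition}

\begin{definition}
A \emph{symmetric cost} is a function $B$ that is invariant under permutations of its arguments and changes by at most $1/T$ when one argument changes.
\end{definition}

Up to normalization, this class contains every Lipschitz function of the average of bounded vectors, every bounded U-statistic of fixed order, and every statistic that is Lipschitz in total variation.

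\begin{definition}
A sequence of costs is \emph{asymptotically additive} if for every $\varepsilon>0$ there is $M$ with the following property. For all large $T$, some $u:\cH\to[-M,M]$ and some nondecreasing $1$-Lipschitz $g$ satisfy
\[
\sup_{z\in\cH^T}\Big|B(z)-g\Big(\frac1T\sum_{t=1}^Tu(z_t)\Big)\Big|\le\varepsilon .
\]
\end{definition}

\subsection{Notation and Standard Facts}

A \emph{lottery} is a finitely supported distribution on $\cH$. The empirical distribution of a sequence $z$ is $\hat z$. For a signed measure $v$ of total mass zero, $\|v\|=v^+(\cH)$, so $\|\mu-\nu\|$ is total variation distance. We write $y_+=\max(y,0)$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

We use four standard facts.
\begin{itemize}
\item[(F1)] A function of independent variables that changes by at most $c_i$ with the $i$th variable has variance at most $\frac14\sum_ic_i^2$ \cite{BLM}.
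\item[(F2)] For any $n$ loss vectors with entries in an interval of length $M$, the mixed actions of exponential weights have cumulative regret at most $M\sqrt{(n/2)\log N}$ \cite{CBL}.
\item[(F3)] A Euclidean martingale with $M_0=0$ and increments of norm at most $b$ satisfies $\Pr(\max_{t\le T}|M_t|\ge\lambda)\le2e^{-\lambda^2/(2Tb^2)}$ \cite{Pinelis}.
\item[(F4)] A Banach space has \emph{nontrivial type} if it has Rademacher type $p$ for some $p>1$. Otherwise, for every $n$ it contains unit vectors $h_1,\ldots,h_n$ with $\|\sum_ia_ih_i\|\ge\frac12\sum_i|a_i|$ for all real $a_i$ \cite{Pisier}.
\end{itemize}

Asymptotically additive costs are learnable. Indeed, by (F2) and a variance bound for the sampling error, exponential weights on the loss $u$ has expected regret at most $2\varepsilon+CM\sqrt{\log N/T}$.

\section{General Results for Symmetric Costs}\label{sec:sym}

We regard the argument of a symmetric cost as a multiset and write $a+b$ for multiset union. For multisets $a,b$ of the same size $n\le T$, let
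\[
\Delta(a,b)=\sup_{c\in\cH^{T-n}}\{B(a+c)-B(b+c)\}.
\]
This is how much worse $a$ can be made to look than $b$ by a common continuation.

\begin{definition}
The \emph{reversal} and the \emph{martingale term} of $B$ are
\begin{align*}
\Rev(B)&=\sup_{|a|=|b|\le T}\min\{\Delta(a,b),\Delta(b,a)\},\\
\Mart(B)&=\sup_{\mu_1}\E_{z_1\sim\mu_1}\cdots\sup_{\mu_T}\E_{z_T\sim\mu_T}
\big\{B(z)-\E_{z'\sim\mu_1\otimes\cdots\otimes\mu_T}B(z')\big\},
\end{align*}
where each $\mu_t$ ranges over lotteries.
\end{definition}

\subsection{A Characterization of Learnability}

\begin{theorem}\label{thm:char}
For a sequence of symmetric costs, the following are equivalent.
\begin{enumerate}
\item $\Val_T(B,2)\to0$.
\item The sequence is learnable.
\item $\Rev(B)\to0$ and $\Mart(B)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{No regret forces additivity}]\label{thm:rigid}
For every symmetric cost $B$ and every $\varepsilon\in(0,1]$, there are $u:\cH\to[-5/\varepsilon,5/\varepsilon]$ and a nondecreasing $1$-Lipschitz $g$ with
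\[
\sup_{z\in\cH^T}\Big|B(z)-g\Big(\frac1T\sum_{t=1}^Tu(z_t)\Big)\Big|
\le C\varepsilon+\frac{C\,(\Val_T(B,2)+T^{-1/2})\log T}{\varepsilon^3}.
\]
In particular, $\Val_T(B,2)=o(1/\log T)$ implies asymptotic additivity. On the other hand, there are symmetric costs with $\Val_T(B,2)=O(1/\log T)$ that stay at distance at least $\frac12-o(1)$ from every monotone function of a cumulative loss.
\end{theorem}

\paragraph{Discussion of Theorems \ref{thm:char} and \ref{thm:rigid}}
\begin{itemize}
\item The quantity $\Mart(B)$ is the first term of the Triplex Inequality, written in terms of payoffs. Theorem~\ref{thm:char} shows that it must vanish for every learnable symmetric cost.
\item The quantity $\Rev(B)$ involves neither strategies nor probability. It is determined by comparing four values of $B$. Neither condition in part 3 implies the other (Section~\ref{sec:both}).
\item The bound in Theorem~\ref{thm:rigid} does not depend on $\cH$. When the regret is $o(1/\log T)$, it supplies a scalar loss on which exponential weights learns $B$, even with $e^{o(T)}$ experts. We have not optimized the power of $\varepsilon$.
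\end{itemize}

\subsection{When $B$ Depends on an Average}

Call $B$ a \emph{function of the average in a Banach space $E$} if $\cH\subseteq E$ has diameter at most $1$ and $B(z)=\Psi(\frac1T\sum_tz_t)$ for a $1$-Lipschitz $\Psi:E\to\reals$. The function $\Psi$ may depend on $T$.

\begin{theorem}\label{thm:type}
A Banach space $E$ has nontrivial type if and only if every learnable sequence of functions of the average in $E$ is asymptotically additive. In such a space, learnability, asymptotic additivity and $\Rev(B)\to0$ are equivalent for these costs.
\end{theorem}

The relevant property of the space is therefore the law of large numbers for independent vectors. For Blackwell approachability, the relevant property identified in \cite{RST} is the stronger law for martingales.

For a cost that does not vary with $T$, the conclusion is exact.

\begin{corollary}\label{cor:fixed}
Let $\Psi$ be a function on the lotteries over a fixed set $\cH$ that is $1$-Lipschitz in total variation, and let $B(z)=\Psi(\hat z)$. Exactly one of the following holds.
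\begin{enumerate}
\item $\Psi(\mu)=g(\int u\,d\mu)$ for a bounded $u$ and a nondecreasing $g$, and $\Val_T(B,N)\le C\sqrt{\log N/T}$.
\item $\liminf_T\Val_T(B,2)>0$.
\end{enumerate}
\end{corollary}

\section{From Lower Bounds to a Loss Function}\label{sec:tech}

Throughout this section $B$ is a symmetric cost. The plan is to test the learner against simple adversaries, and to build a loss function from the fact that it passes the tests. First, negative regret on some outcomes cannot hide positive regret on others.

\begin{lemma}\label{lem:plus}
The learner has a strategy with $\E(\Reg_T)_+\le\Val_T(B,N)+T^{-1/2}$ against every adversary, including randomized ones.
\end{lemma}

For lotteries $\alpha,\beta$ and $k\le T/2$, take independent samples $a,a'\sim\alpha^{\otimes k}$ and $b\sim\beta^{\otimes k}$. Define
\[
m_k(\alpha\to\beta)=\E\,\Delta(a+b,\,a+a'),\qquad
\rho=T^{-1/2}+\sup_{k,\alpha,\beta}\min\{m_k(\alpha\to\beta),\,m_k(\beta\to\alpha)\}.
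\]
Taking $\alpha=\beta$ to be a point mass shows that $\rho\ge T^{-1/2}$. When $\rho$ is small, one of any two lotteries can partly replace the other at little cost, whatever the remaining payoffs are.

\begin{lemma}\label{lem:test}
$\rho\le\min\{\Val_T(B,2),\Rev(B)\}+3T^{-1/2}$.
\end{lemma}

Next let $G(\mu)=\E_{z\sim\mu^{\otimes T}}B(z)$. By coupling, $|G(\mu)-G(\nu)|\le\|\mu-\nu\|$. In general $G$ loses information about $B$. For example, resampling $T$ distinct payoffs misses a constant fraction of them. Learnability rules out this loss.

\begin{lemma}\label{lem:resample}
We have $\Rev(B)\le11\sqrt\rho$. Moreover, if $z_1,\ldots,z_T$ are drawn independently from lotteries with average $\mu$, then
\[
|\E B(z)-G(\mu)|\le11\sqrt\rho .
\]
In particular, $|B(z)-G(\hat z)|\le11\sqrt\rho$ for every fixed $z$.
\end{lemma}

The main step is a dimension-free, approximate version of the expected utility theorem. Its error $\kappa$ is linear in $\rho$, which is what makes the threshold in Theorem~\ref{thm:rigid} sharp.

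\begin{lemma}\label{lem:utility}
Let $\varepsilon\in(0,1]$, $\sigma=\varepsilon^2/400$ and $\kappa=C\rho/\varepsilon^3$. There is a function $U$ from lotteries to $[-5/\varepsilon,5/\varepsilon]$ with the following properties.
\begin{enumerate}
\item[(a)] $\big|U(\frac1n\sum_i\alpha_i)-\frac1n\sum_iU(\alpha_i)\big|\le\kappa\log(2n)$ for all $n$ and all $\alpha_1,\ldots,\alpha_n$.
\item[(b)] $G(\alpha)\le G(\beta)+(U(\alpha)-U(\beta))_++\varepsilon+\kappa$ for all $\alpha,\beta$.
\item[(c)] If $\eta\ge0$ and
\[
G(2\sigma\alpha+(1-2\sigma)\gamma)\le G(\sigma\alpha+\sigma\beta+(1-2\sigma)\gamma)+\eta\quad\text{for all lotteries }\gamma,
\]
then $U(\alpha)-U(\beta)\le\kappa+C\eta/\varepsilon^3$.
\end{enumerate}
\end{lemma}

\section{When $B$ Depends on the Order}\label{sec:path}

Let $\cH$ be a compact convex subset of the Euclidean unit ball of $\reals^d$. A \emph{path} is a measurable function $z:[0,1]\to\cH$. We measure distances between paths by
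\[
\|z-z'\|_*=\sup_{s\le1}\Big|\int_0^s(z-z')\Big|.
\]
By the Arzel\`a--Ascoli theorem, the paths with values in a given compact convex set form a compact set. Fix a functional $\Psi$ that is $1$-Lipschitz for this distance. Let $B(z_1,\ldots,z_T)$ be its value on the step function equal to $z_t$ on $[\frac{t-1}T,\frac tT)$.

Given a past $p$ on $[0,s)$ and two paths $w,y$ on $[s,s')$, say that $w$ \emph{dominates $y$ after $p$} if
\[
\Psi(p,w,c)\le\Psi(p,y,c)\quad\text{for every future $c$ on $[s',1]$.}
\]

\begin{definition}
The functional $\Psi$ is \emph{future-independent} if for all $s<s'$, every past $p$ and all $u,v\in\cH$, some path on $[s,s')$ with values in the segment $[u,v]$ dominates both constant paths $u$ and $v$ after $p$.
\end{definition}

\begin{theorem}\label{thm:path}
If $\Psi$ is future-independent, then $\Val_T(B,N)\le C\sqrt{\log N/T}$ for all $N$ and $T$. Otherwise, $\liminf_T\Val_T(B,2)>0$.

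In the first case, more generally, let $\Phi_T$ be any finite set of sequences of departure mappings $\phi_t:[N]\to[N]$. The value against the comparator $\min_{\phi\in\Phi_T}B(x_1(\phi_1(f_1)),\ldots,x_T(\phi_T(f_T)))$ is at most $C\sqrt{\log(2|\Phi_T|)/T}$.
\end{theorem}

For smooth functionals the condition can be read from the gradient. Call $\Psi$ \emph{smooth} if there is a jointly continuous map $(s,z)\mapsto\nabla_s\Psi(z)\in\reals^d$ with
\[
\Psi(z')-\Psi(z)=\int_0^1\!\!\int_0^1\big\langle\nabla_s\Psi(z+\lambda(z'-z)),\,z'_s-z_s\big\rangle\,ds\,d\lambda .
\]

\begin{proposition}\label{prop:smooth}
Suppose $\cH$ has nonempty interior and $\Psi$ is smooth. Then $B$ is learnable if and only if $\nabla_s\Psi(z)$ and $\nabla_s\Psi(z')$ are nonnegative multiples of a common vector whenever $z$ and $z'$ agree on $[0,s)$.
\end{proposition}

So the past may change how present payoffs are ranked, while the future may change only how much they matter. A symmetric cost cannot distinguish past from future, which explains why the results of Section~\ref{sec:sym} are so much more restrictive.

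\section{Examples and Comparison to Known Results}\label{sec:examples}

\subsection{Entropy}

Let $|\cH|\ge T$, and let $m_h$ be the number of occurrences of $h$ in $z$. Define
\[
B_{\rm ent}(z)=-\frac1{T\log T}\sum_h\log(m_h!).
\]
This is a symmetric cost. Up to an additive constant and an error $O(1/\log T)$, it is the entropy of $\hat z$ divided by $\log T$.

\begin{proposition}\label{prop:entropy}
We have
\[
\Val_T(B_{\rm ent},N)\le\frac{1+\log N}{\log T}+\sqrt{\frac{\log N}{2T}} .
\]
The uniform distance from $B_{\rm ent}$ to any monotone function of a cumulative loss is at least $\frac12-o(1)$.
\end{proposition}

\begin{proof}
Give expert $i$ the gain $r_t(i)=\log|\{s\le t:x_s(i)=x_t(i)\}|\in[0,\log T]$. Its total gain is $-T\log T$ times its cost. Run exponential weights on these gains.

Let $n_h$ count the occurrences of $h$ over all experts and rounds, so $\sum_hn_h=NT$. By Jensen's inequality and $\log m!\ge m\log m-m$,
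\[
\sum_tr_t(f_t)\le\sum_hm_h\log n_h\le\sum_hm_h\log m_h+T\log N\le\sum_h\log(m_h!)+T(1+\log N).
\]
Taking expectations and applying (F2) gives the regret bound.

Now let $u$ be arbitrary and, without loss of generality, let $g$ be nondecreasing. Take a sequence $z$ of $T$ distinct payoffs, and let $h$ maximize $u$ among them. Then $g(u(h))\ge g(\frac1T\sum_tu(z_t))$. However, $B_{\rm ent}(z)=0$ and $B_{\rm ent}(h,\ldots,h)=-1+o(1)$.
\end{proof}

Together with the inequality in Theorem~\ref{thm:rigid}, this gives $\Val_T(B_{\rm ent},2)=\Theta(1/\log T)$.

\subsection{Both Conditions Are Needed}\label{sec:both}

The cost $|\frac1T\sum_tz_t|$ on $\cH=[-\frac12,\frac12]$ has a vanishing martingale term. Its reversal does not vanish, since the preferred sign of the first half is opposite to the sign of the second half.

For the other direction, let $\cH$ be the nodes of a binary tree of depth $T$, and let $L=\frac12\log_2T$. For a list $\pi=(\pi_1,\pi_2,\ldots)$ of branches, put $w_\pi(h)=(1-\frac{\log_2j}L)_+$, where $\pi_j$ is the first branch containing $h$. Put $w_\pi(h)=0$ if there is none. Define
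\[
S(a)=\sup_\pi\sum_{h\in a}w_\pi(h),\qquad B=S/T .
\]
Interleaving two lists at most doubles every index. Hence $S(a)+S(c)-T/L\le S(a+c)\le S(a)+S(c)$ whenever $|a|+|c|=T$, and so $\Rev(B)\le1/L$.

Now let $z$ be a uniformly random walk down the tree. Then $B(z)=1$. In the resampled sequence $z'$, each $z'_t$ is the sibling of $z_t$ with probability $\frac12$. A branch contains at most one of these siblings, and only the first $\sqrt T$ branches of a list contribute. Therefore $\Mart(B)\ge\frac12-T^{-1/2}$.

\subsection{Scalar Dynamics}

Consider the equation $\dot y_s=b(s,y_s)+\langle a(s,y_s),z_s\rangle$ with a scalar state, a fixed initial value, and coefficients that are bounded together with their first two derivatives. When $\cH$ is a simplex, this covers every such scalar equation with finitely many inputs. The cost $\Psi(z)=y_1$ has gradient
\[
\nabla_s\Psi(z)=a(s,y_s)\exp\Big(\int_s^1\big(\partial_yb(r,y_r)+\langle\partial_ya(r,y_r),z_r\rangle\big)\,dr\Big).
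\]
The gradient is uniformly bounded and Lipschitz in $s$, so integration by parts shows that $\Psi$ is Lipschitz for $\|\cdot\|_*$. The future enters only through a positive factor. By Proposition~\ref{prop:smooth} and Theorem~\ref{thm:path}, the regret is $O(\sqrt{\log N/T})$. Each expert is evaluated on its own trajectory, and no mixing assumption is needed.

For scalar payoffs, every pointwise nondecreasing $\Psi$ is future-independent, since $\min(u,v)$ dominates both $u$ and $v$. This covers the maximum drawdown $\sup_{s<s'}\int_s^{s'}z$.

\subsection{Earlier Work}

Even-Dar, Kleinberg, Mannor and Mansour \cite{EKMM} proved no-regret bounds for load balancing with $\ell_p$ norms as costs. Extensions and refinements appear in \cite{RST,BS,Kwon}. In that game, action $i$ loads only machine $i$. The more general result in \cite{RST} assumes a concavity property of the game and the norm together. Corollary~\ref{cor:fixed} shows that some assumption on the game is unavoidable.

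Impossibility results are known for the Sharpe ratio and mean--variance criteria \cite{EKW}, for sample-path constraints \cite{MTY}, and for particular vector objectives \cite{AFFT,MPS}. The two-phase adversary of Lemma~\ref{lem:test} follows the pattern of such counterexamples. Our contribution is to derive the structure of an arbitrary cost from the failure of all these adversaries, and to prove the converses.

Measuring lotteries against a reference direction is the method of von Neumann and Morgenstern \cite{vNM}; see also \cite{HM}. The study of approximate convexity goes back to Hyers and Ulam \cite{HU}. Entropy is the classical example of an almost linear function on $\ell_1$ that is far from linear \cite{Ribe,Kalton}, and Kalton \cite{Kalton} showed that nontrivial type excludes such functions. Those results suggested Proposition~\ref{prop:entropy} and Theorem~\ref{thm:type}. The sampling step in the proof of Theorem~\ref{thm:type} is Maurey's empirical method. The upper bound in Theorem~\ref{thm:path} follows the minimax decomposition of \cite{RST}.

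\begin{thebibliography}{99}
\bibitem{AFFT} Y. Azar, U. Feige, M. Feldman and M. Tennenholtz. Sequential decision making with vector outcomes. \emph{ITCS}, 2014.
\bibitem{BS} A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. \emph{JMLR}, 2015.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{EKW} E. Even-Dar, M. Kearns and J. Wortman. Risk-sensitive online learning. \emph{ALT}, 2006.
\bibitem{EKMM} E. Even-Dar, R. Kleinberg, S. Mannor and Y. Mansour. Online learning for global cost functions. \emph{COLT}, 2009.
\bibitem{HM} I. Herstein and J. Milnor. An axiomatic approach to measurable utility. \emph{Econometrica}, 1953.
\bibitem{HU} D. Hyers and S. Ulam. Approximately convex functions. \emph{Proc. Amer. Math. Soc.}, 1952.
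\bibitem{Kalton} N. Kalton. The three space problem for locally bounded $F$-spaces. \emph{Compositio Math.}, 1978.
\bibitem{Kwon} J. Kwon. Refined approachability algorithms and application to regret minimization with global costs. \emph{JMLR}, 2021.
\bibitem{MPS} S. Mannor, V. Perchet and G. Stoltz. Approachability in unknown games: online learning meets multi-objective optimization. \emph{COLT}, 2014.
\bibitem{MTY} S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. \emph{JMLR}, 2009.
\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{Pisier} G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniform\'ement de $\ell^1_n$. \emph{C. R. Acad. Sci. Paris}, 1973.
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Online learning: beyond regret. arXiv:1011.3168, 2010.
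\bibitem{Ribe} M. Ribe. Examples for the nonlocally convex three space problem. \emph{Proc. Amer. Math. Soc.}, 1979.
\bibitem{vNM} J. von Neumann and O. Morgenstern. \emph{Theory of Games and Economic Behavior}, second edition. Princeton University Press, 1947.
\end{thebibliography}

\appendix
\section*{Appendix}

We use two properties of $\Delta$ repeatedly. Changing one payoff in one of its arguments changes it by at most $1/T$. Also, replacing one block at a time gives
\begin{equation}\label{eq:sub}
\Delta\Big(r+r'+\sum_ja_j,\ r+r'+\sum_jb_j\Big)\le\sum_j\Delta(r+a_j,\,r+b_j)
\end{equation}
whenever $|a_j|=|b_j|$ and the total size is at most $T$. The multisets $r,r'$ may be empty.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:plus}}]
Let $W_t$ be the value of the game given the first $t$ rounds, so $W_0=\Val_T(B,N)$ and $W_T=\Reg_T$. A minimizing $q_t$ exists by compactness, and it ensures $\E_{f_t}W_t\le W_{t-1}$ for every $x_t$. Hence
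\[
\Reg_T\le W_0+\sum_t(W_t-\E_{f_t}W_t).
\]
Changing $f_t$ alone changes one payoff of the learner and none of the experts. So it changes $W_t$ by at most $1/T$. The sum is therefore a martingale with variance at most $1/T$. Since $W_0\ge0$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:test}}]
Fix $k,\alpha,\beta$, and take independent $a,a'\sim\alpha^{\otimes k}$ and $b,b'\sim\beta^{\otimes k}$. Put
\[
X=\Delta(a+b,\,a+a'),\qquad Y=\Delta(a+b,\,b+b').
\]
Their means are $m_k(\alpha\to\beta)$ and $m_k(\beta\to\alpha)$. By (F1), each has variance at most $\frac14(4k+2k)/T^2\le1/T$. Thus
\begin{equation}\label{eq:min}
\min(\E X,\E Y)\le\E\min(X,Y)+2T^{-1/2}.
\end{equation}

Let the adversary draw the payoffs of experts 1 and 2 independently from $\alpha$ and $\beta$, until the learner has followed one expert $k$ times. Each draw is independent of the past and of the learner's current action. We may therefore generate the play from two independent stacks of $k$ pairs. The stack $(a,b')$ is used when the learner follows expert 1, and the stack $(a',b)$ when it follows expert 2.

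Suppose the second stack runs out first. The adversary then gives both experts the unused entries of $a$, which are fresh draws from $\alpha$. After $2k$ rounds, the learner holds $a+b$ and expert 1 holds $a+a'$. For any $\zeta>0$, a common continuation now forces regret at least $X-\zeta$. If the first stack runs out first, the symmetric strategy forces $Y-\zeta$. Hence $\E\min(X,Y)\le\Val_T(B,2)$, which gives the first bound.

For the second bound, \eqref{eq:sub} gives $\E X\le\E\Delta(b,a)$ and $\E Y\le\E\Delta(a,b)$. The variables $\Delta(b,a)$ and $\Delta(a,b)$ also satisfy \eqref{eq:min}, and their minimum is always at most $\Rev(B)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:resample}}]
Let $n\le T$, and let $y_1,\ldots,y_n,z_1,\ldots,z_n$ be drawn independently from lotteries. Let $\alpha$ be the average law of the $y_i$, and $\beta$ that of the $z_i$. We show that one of $\E\Delta(z,y)$ and $\E\Delta(y,z)$ is at most $11\sqrt\rho$, and that both are if $\alpha=\beta$. Deterministic $y,z$ then give the bound on $\Rev(B)$. Taking $n=T$ and $y\sim\mu^{\otimes T}$ gives the second claim.

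Put $k=\lceil T\sqrt\rho\,\rceil$ and $\theta=k/T$, so $\sqrt\rho\le\theta\le2\sqrt\rho$. If $n<2k$, both quantities are at most $2\theta$. Otherwise $k\le T/2$, and by symmetry we may assume $m_k(\alpha\to\beta)\le\rho$.

Shuffle $y$ and $z$ independently. Cut each into $\lfloor n/k\rfloor-1$ blocks $y^j,z^j$ of size $k$ and a remainder of size between $k$ and $2k$. Replace both remainders by one common, independent sample from $\alpha$. This changes $\Delta$ by at most $4\theta$. If $a$ consists of the first $k$ entries of that sample, then \eqref{eq:sub} gives
\[
\Delta(z,y)\le4\theta+\sum_j\Delta(a+z^j,\,a+y^j).
\]

The block $y^j$ uses $k$ indices drawn without replacement. Couple these with $k$ indices drawn with replacement, keeping every first occurrence. For each repeated index, let the second sample use a fresh copy of the corresponding payoff. This couples $y^j$ with a sample from $\alpha^{\otimes k}$, and the two differ in at most $k^2/(2n)$ entries on average. The same holds for $z^j$ and $\beta$. Each summand therefore has mean at most $\rho+k^2/(nT)$, and
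\[
\E\Delta(z,y)\le\rho/\theta+5\theta\le11\sqrt\rho .
\]
If $\alpha=\beta$, the argument applies in both directions.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:utility}}]
\emph{Step 1: safe directions.} Let $v$ be a finitely supported signed measure of total mass zero, and let $w,\eta\ge0$. Call $v$ \emph{$(w,\eta)$-safe} if there is a finitely supported measure $r\ge v^-$ of mass at most $w$ such that
\[
G(\mu+v)\le G(\mu)+\eta\quad\text{for every lottery }\mu\ge r .
\]
Put $\delta=7\rho$. Four rules hold.
\begin{itemize}
\item[(S1)] Every $v$ is $(\|v\|,\|v\|)$-safe.
\item[(S2)] If $v$ is $(w,\eta)$-safe and $v'$ is $(w',\eta')$-safe, then $v+v'$ is $(w+w',\eta+\eta')$-safe.
\item[(S3)] If $\|v\|\le\frac12$, then $v$ or $-v$ is $(2\|v\|,\delta)$-safe.
\item[(S4)] If $s(\nu-\mu)$ is $(w,\eta)$-safe, with $s>0$ and $w\le1$, then $G(\nu)-G(\mu)\le\eta/s+2w+s$.
\end{itemize}
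Rule (S1) is the Lipschitz property of $G$. For (S2), use $r+r'$ and note that $\mu\ge r+r'$ implies $\mu+v\ge r'$.

For (S3), write $v=\theta(\beta-\alpha)$ with $\theta=\|v\|$, and put $k=\lfloor\theta T\rfloor$. By symmetry assume $m_k(\alpha\to\beta)\le\rho$, and take $r=2\theta\alpha$. Any lottery $\mu\ge r$ satisfies, for some lottery $\gamma$,
\[
\mu=\theta\alpha+\theta\alpha+(1-2\theta)\gamma,\qquad\mu+v=\theta\alpha+\theta\beta+(1-2\theta)\gamma .
\]
A sample of size $T$ from either mixture can be changed into one with component counts $(k,k,T-2k)$ by redrawing, on average, at most $\frac12(\sqrt{3T}+4)\le3\sqrt T$ entries. Hence
\[
G(\mu+v)-G(\mu)\le m_k(\alpha\to\beta)+6T^{-1/2}\le\delta .
\]

For (S4), let $w_0\le w$ be the mass of $r$. Consider the lotteries
\[
r+(1-w_0-js)\mu+js\nu,\qquad0\le j\le\lfloor(1-w_0)/s\rfloor .
\]
All of them are at least $r$, so $G$ increases by at most $\eta$ at each step. The first is within $w$ of $\mu$, and the last is within $w+s$ of $\nu$.

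\emph{Step 2: the definition of $U$.} If $G$ oscillates by at most $\varepsilon$, take $U=0$. If $\delta>\sigma$, then $\kappa\ge1$ for a suitable $C$, and $U=0$ works again. Otherwise choose $\mu_0,\mu_1$ with $G(\mu_1)-G(\mu_0)>\varepsilon$. Put $e=\mu_1-\mu_0$ and $\tau=\varepsilon/40$, so that $\delta\le\sigma=\varepsilon\tau/10$. Rule (S4) gives
\begin{equation}\label{eq:ruler}
se\text{ is }(8\tau,\eta)\text{-safe and }s\le4\tau\quad\Longrightarrow\quad s\le2\eta/\varepsilon .
\end{equation}
Indeed, for $s>0$ it yields $\varepsilon<\eta/s+20\tau=\eta/s+\varepsilon/2$.

For a lottery $\alpha$, put $v_\alpha=\sigma(\alpha-\mu_0)$. When $|s|\le\tau/2$, rule (S3) shows that at least one of $v_\alpha-se$ and $se-v_\alpha$ is $(\frac32\tau,\delta)$-safe. The second alternative fails at $s=\tau/2$, and the first fails at $s=-\tau/2$. In either case, adding $\pm v_\alpha$ would make $\frac\tau2e$ a $(2\tau,2\sigma)$-safe direction, and \eqref{eq:ruler} would give $\tau/2\le4\sigma/\varepsilon=0.4\tau$.

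Walk from $-\tau/2$ to $\tau/2$ in steps of length at most $\delta$. Let $s_\alpha$ be the first point at which the first alternative holds. The second holds at the preceding point. By (S1) and (S2),
\begin{equation}\label{eq:both}
v_\alpha-s_\alpha e\quad\text{and}\quad s_\alpha e-v_\alpha\quad\text{are both }(2\tau,2\delta)\text{-safe}.
\end{equation}
Define $U(\alpha)=s_\alpha/\sigma$. Then $|U|\le5/\varepsilon$.

\emph{Step 3: property (a).} If $\gamma=(\alpha+\beta)/2$, then $v_\alpha+v_\beta=2v_\gamma$. Adding four instances of \eqref{eq:both} shows that both of $\pm(s_\alpha+s_\beta-2s_\gamma)e$ are $(8\tau,8\delta)$-safe. By \eqref{eq:ruler},
\[
\big|U(\gamma)-\tfrac12U(\alpha)-\tfrac12U(\beta)\big|\le\kappa_0:=\frac{8\delta}{\varepsilon\sigma}.
\]
By induction, the error for an average of $2^j$ lotteries is at most $j\kappa_0$. For general $n$, pad the list to length $2^{\lceil\log_2n\rceil}<2n$ with copies of its own average. The error for the original list is then at most $2\lceil\log_2n\rceil\kappa_0$.

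\emph{Step 4: properties (b) and (c).} Put $s=s_\alpha-s_\beta$, so $|s|\le\tau$. By \eqref{eq:both},
\begin{equation}\label{eq:pair}
\text{both of }\pm\big(\sigma(\alpha-\beta)-se\big)\text{ are }(4\tau,4\delta)\text{-safe}.
\end{equation}
The direction $se$ is $(2\tau,\,s_++2\delta/\varepsilon)$-safe. For $s\ge-2\delta/\varepsilon$ this follows from (S1). For smaller $s$, \eqref{eq:ruler} shows that $-se$ is not $(2\tau,\delta)$-safe, so it follows from (S3). Hence $\sigma(\alpha-\beta)$ is $(6\tau,\,s_++6\delta/\varepsilon)$-safe, and (S4) gives
\[
G(\alpha)-G(\beta)\le\frac{s_+}\sigma+\frac{6\delta}{\varepsilon\sigma}+12\tau+\sigma .
\]
Since $12\tau+\sigma\le\varepsilon$, this proves (b).

The hypothesis of (c) says that $\sigma(\alpha-\beta)$ is $(2\sigma,\eta)$-safe, with $r=\sigma(\alpha+\beta)$. By \eqref{eq:pair}, $se$ is then $(5\tau,\eta+4\delta)$-safe. Thus \eqref{eq:ruler} gives $s/\sigma\le800(\eta+4\delta)/\varepsilon^3$, which proves (c).
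\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:char}}]
Clearly 2 implies 1. Under either 1 or 3, Lemma~\ref{lem:test} gives $\rho\to0$. In each part below, we fix $\varepsilon$ and an integer $K$, take $U$ from Lemma~\ref{lem:utility}, and let $T\to\infty$. Then $\kappa\to0$. We cut time into $K$ blocks of length $k=\lfloor T/K\rfloor$. Fewer than $K$ rounds are left over. They change average laws by $o(1)$ in total variation, and hence change $G$ by $o(1)$. All $o(1)$ terms are uniform over histories.

\emph{3 implies 2.} Let $\alpha_{j,i}$ be the empirical distribution of expert $i$ in block $j$. Run exponential weights over the blocks with losses $U(\alpha_{j,i})$. Round its output for block $j$ to a distribution $q^j$ whose entries are multiples of $1/K$. On every round of block $j$, draw a fresh action from $q^j$. By (F2), on every history and for every expert $i^*$,
\[
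\frac1K\sum_{j,i}q^j(i)U(\alpha_{j,i})\le\frac1K\sum_jU(\alpha_{j,i^*})+\xi,\qquad
\xi=\frac{10}\varepsilon\Big(\sqrt{\frac{\log N}K}+\frac NK\Big).
\]
The lottery $\mu=\frac1K\sum_{j,i}q^j(i)\alpha_{j,i}$ is an average of $K^2$ lotteries, and $\alpha=\frac1K\sum_j\alpha_{j,i^*}$ is an average of $K$. Property (a) gives $U(\mu)\le U(\alpha)+\xi+o(1)$. Property (b) and Lemma~\ref{lem:resample} then give
\[
G(\mu)\le B(x_1(i^*),\ldots,x_T(i^*))+\xi+\varepsilon+o(1).
\]
Let $\mu_t$ be the law of $z_t$ given the past and $x_t$. Apart from the leftover rounds, these laws average to $\mu$. By the definition of $\Mart$ and Lemma~\ref{lem:resample},
\[
\E B(z)\le\Mart(B)+\E G(\mu)+o(1).
\]
Therefore $\limsup_T\Val_T(B,N)\le\xi+\varepsilon$. Let $K\to\infty$ and then $\varepsilon\to0$.

\emph{1 implies 3.} Lemma~\ref{lem:resample} gives $\Rev(B)\to0$. To bound $\Mart(B)$, take $1/\varepsilon$ to be an integer and $K=1/\sigma$. Fix any rule $\mu_t=\mu_t(z_1,\ldots,z_{t-1})$, and let $z,z'$ be as in the definition of $\Mart$. Fix one block and condition on the values of $z$ before it.

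We simulate this block in the first $k$ rounds of a new two-expert game, played against the strategy of Lemma~\ref{lem:plus}. On each round, the adversary draws both experts' payoffs independently from the current lottery. It passes the payoff received by the learner to the rule. Let $y$ be the received payoffs and $y'$ the other ones. Whatever the learner does, $(y,y')$ has the conditional law of the given blocks of $(z,z')$.

The experts hold multisets $a,b$ with $a+b=y+y'$. For any $\zeta>0$, a common continuation forces regret at least $R-\zeta$, where
\[
R=\max\{\Delta(y,a),\Delta(y,b)\}.
\]
So $\E R_+=o(1)$. By \eqref{eq:sub},
\[
\Delta(y+y,\,y+y')=\Delta(y+y,\,a+b)\le2R_+ .
\]
For fixed $y,y'$, append $T-2k$ independent draws from any lottery $\gamma$ to both sides. Lemma~\ref{lem:resample} yields
\[
G(2\sigma\hat y+(1-2\sigma)\gamma)\le G(\sigma\hat y+\sigma\hat y'+(1-2\sigma)\gamma)+2R_++o(1).
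\]
Property (c) now gives $\E(U(\hat y)-U(\hat y'))_+=o(1)$.

This holds for each of the $K$ blocks. Let $\nu$ and $\nu'$ be the empirical distributions of $z$ and $z'$ over all $K$ blocks. Property (a) gives $\E(U(\nu)-U(\nu'))_+=o(1)$. Property (b) and Lemma~\ref{lem:resample} then give $\E[B(z)-B(z')]\le\varepsilon+o(1)$. Since $\varepsilon$ can be arbitrarily small and $\Mart(B)\ge0$, we conclude that $\Mart(B)\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rigid}}]
Take $U$ from Lemma~\ref{lem:utility}. Let $u(h)$ be its value at the point mass on $h$, and define
\[
g(y)=\inf_\beta\{G(\beta)+(y-U(\beta))_+\}.
\]
This function is nondecreasing and $1$-Lipschitz. By (b), $g(U(\alpha))\le G(\alpha)\le g(U(\alpha))+\varepsilon+\kappa$. Together with (a), this shows that the empirical distribution $\nu$ of any $n$ payoffs satisfies
\begin{equation}\label{eq:n}
\Big|G(\nu)-g\Big(\int u\,d\nu\Big)\Big|\le\varepsilon+\kappa(1+\log2n).
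\end{equation}
Take $\nu=\hat z$ and $n=T$. By Lemma~\ref{lem:resample}, passing from $G(\hat z)$ to $B(z)$ costs at most $11\sqrt\rho\le11(\varepsilon+\rho/\varepsilon)$. Lemma~\ref{lem:test} now gives the stated inequality. The last claim of the theorem is Proposition~\ref{prop:entropy}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:type}}]
Suppose $E$ has type $p>1$. By symmetrization, the average of $n$ independent draws from a lottery on $\cH$ is within expected distance $\lambda(n)=O(n^{1/p-1})$ of its mean. The constant depends only on $E$.

Fix $z\in\cH^T$, and let $\nu$ be the empirical distribution of $n$ independent draws from $\hat z$. Since $\Psi$ is $1$-Lipschitz, $|B(z)-\E G(\nu)|\le\lambda(n)+\lambda(T)$. With $u$ and $g$ as in the preceding proof, we also have $\E|\int u\,d\nu-\int u\,d\hat z|\le5/(\varepsilon\sqrt n)$. Thus \eqref{eq:n} gives
\begin{equation}\label{eq:type}
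\Big|B(z)-g\Big(\int u\,d\hat z\Big)\Big|\le\varepsilon+\kappa(1+\log2n)+\lambda(n)+\lambda(T)+\frac5{\varepsilon\sqrt n}.
\end{equation}
If $\Rev(B)\to0$, then $\kappa\to0$ for fixed $\varepsilon$. Choosing $n$ large and then letting $T\to\infty$ proves asymptotic additivity. Asymptotic additivity implies learnability, which implies $\Rev(B)\to0$ by Theorem~\ref{thm:char}.

If $E$ has trivial type, take $h_1,\ldots,h_T$ from (F4) and let $\cH=\{h_1/2,\ldots,h_T/2\}$. The averages of two sequences $z,z'$ are at distance at least $\frac12\|\hat z-\hat z'\|$. Hence $\frac12B_{\rm ent}$ is a $1$-Lipschitz function of the average, and like any real $1$-Lipschitz function it extends to all of $E$. By Proposition~\ref{prop:entropy}, it is learnable and not asymptotically additive.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:fixed}}]
Suppose $\Val_T(B,2)\to0$ along a subsequence. The case of constant $\Psi$ is trivial, so fix $\mu_0,\mu_1$ with $\Psi(\mu_0)<\Psi(\mu_1)$. Let $\cH_0\subseteq\cH$ be any finite set containing their supports.

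On $\cH_0$, the cost is a function of the average in a finite-dimensional space, and empirical distributions become dense in the simplex. By \eqref{eq:type}, $\Psi$ is a uniform limit there of functions $g_j(\int u_j\,d\mu)$ with $g_j$ nondecreasing. Normalize each $u_j$ to have minimum $0$ and maximum $1$, and pass to a subsequential limit $u$. Then $\int u\,d\mu<\int u\,d\nu$ implies $\Psi(\mu)\le\Psi(\nu)$. The same holds in the case of equality: perturb $\mu$ toward a minimizer of $u$ and $\nu$ toward a maximizer, and use continuity. So $\Psi(\mu)=g(\int u\,d\mu)$ on $\cH_0$, with $g$ nondecreasing.

The function $u$ is unique up to an increasing affine map. Otherwise $\Psi$ would be constant along two different families of parallel hyperplanes in the relative interior of the simplex, and hence constant. With the normalization $\int u\,d\mu_0=0$ and $\int u\,d\mu_1=1$, the representations for different $\cH_0$ are therefore consistent. They define $u$ and $g$ globally.

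Let $D$ be the oscillation of $u$ on $\cH_0$. From the lower half of the range, mixing a maximizer of $u$ into $\mu$ moves $\int u\,d\mu$ at speed at least $D/2$. From the upper half, mixing in a minimizer does the same. So $g$ is $(2/D)$-Lipschitz on this range. In particular $D\le2/(\Psi(\mu_1)-\Psi(\mu_0))$ for every $\cH_0$. Hence $u$ has finite oscillation $D^*$ on $\cH$, and $g$ is $(2/D^*)$-Lipschitz. Exponential weights on $u$ gives the stated rate.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:path}}]
\emph{Necessity.} Suppose future-independence fails for $s,s',p,u,v$. The function
\[
w\mapsto\max_c\big\{\Psi(p,w,c)-\min(\Psi(p,u,c),\Psi(p,v,c))\big\}
\]
is continuous and positive on the compact set of $[u,v]$-valued paths on $[s,s')$. So it is at least some $\eta>0$.

On rounds contained in $[0,s)$, the adversary gives both experts the average of $p$ over the round. On rounds that meet $[s,s')$, it gives them $u$ and $v$. Let $w$ be the learner's path on $[s,s')$, and let $c$ attain the maximum above. On the remaining rounds, both experts receive the averages of $c$. The three resulting paths are within $O(1/T)$ of $(p,w,c)$, $(p,u,c)$ and $(p,v,c)$. Hence $\Val_T(B,2)\ge\eta-O(1/T)$.

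\emph{A dominant path.} Suppose $\Psi$ is future-independent. Fix an interval, a past $p$, and a compact convex set $Q\subseteq\cH$. We claim that some $Q$-valued path on the interval dominates all $Q$-valued paths after $p$.

First take two step paths $y,y'$ with common breakpoints. On the $j$th step, choose a $[y_j,y'_j]$-valued path $w_j$ that dominates both constants after $(p,w_1,\ldots,w_{j-1})$. For every future $c$,
\begin{equation}\label{eq:hybrid}
\Psi(p,w_{\le j},y_{>j},c)\le\Psi(p,w_{<j},y_{\ge j},c).
\end{equation}
Chaining these inequalities shows that $w$ dominates $y$, and likewise $y'$. For general $y,y'$, approximate them by step averages and take a subsequential limit of the dominating paths. Finally, domination is transitive, and the paths dominating a given path form a closed set. These sets have the finite intersection property, so compactness proves the claim.

\emph{Sufficiency.} Apply the minimax theorem on each round, as in \cite{RST}. Since $N$ is finite, we may assume that the adversary first announces a finitely supported law for $x_t$. The learner then chooses $q_t$, and $x_t$ and $f_t$ are drawn independently.

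Let $\bar x_t(i)$ be the announced mean of $x_t(i)$, and let $Q_t$ be the convex hull of these means. On the $t$th interval, choose a $Q_t$-valued path $w_t$ that dominates all $Q_t$-valued paths after $(w_1,\ldots,w_{t-1})$. Its average $\bar w_t$ lies in $Q_t$. Choose $q_t$ so that $\sum_iq_t(i)\bar x_t(i)=\bar w_t$.

For $\phi\in\Phi_T$, put $z^\phi_t=x_t(\phi_t(f_t))$. Its conditional mean $\bar z^\phi_t$ lies in $Q_t$. Chaining as in \eqref{eq:hybrid} gives $\Psi(w)\le\Psi(\bar z^\phi)$ on every history. Also $\|w-\bar w\|_*\le2/T$. The regret is therefore at most
\[
\frac2T+\|z-\bar w\|_*+\max_{\phi\in\Phi_T}\|z^\phi-\bar z^\phi\|_* .
\]
Each distance is the maximal norm of a martingale with increments of norm at most $2/T$. By (F3), a union bound and integration of the tail, the expectation is at most $C\sqrt{\log(2|\Phi_T|)/T}$. Taking the $N$ constant departure mappings gives the bound on $\Val_T(B,N)$.
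\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:smooth}}]
Suppose $z,z'$ share a past $p$ on $[0,s)$, but their gradients at $s$ do not lie on a common ray. Then $s<1$. Since $\cH$ has interior, there are $u,v\in\cH$ with
\[
\langle\nabla_s\Psi(z),u-v\rangle>0>\langle\nabla_s\Psi(z'),u-v\rangle .
\]
Let $c,c'$ be the restrictions of $z,z'$ to $[s+h,1]$. For any $[u,v]$-valued path $w$ on $[s,s+h)$ with average $\lambda u+(1-\lambda)v$,
\begin{align*}
\Psi(p,w,c)-\Psi(p,v,c)&=h\lambda\langle\nabla_s\Psi(z),u-v\rangle+o(h),\\
\Psi(p,w,c')-\Psi(p,u,c')&=-h(1-\lambda)\langle\nabla_s\Psi(z'),u-v\rangle+o(h),
\end{align*}
uniformly in $w$. For small $h$, one of these is positive for every $w$. So $\Psi$ is not future-independent, and $B$ is not learnable.

Conversely, suppose the gradient condition holds. After any past, the gradients at the present time, over all futures, lie on one ray. Let $n$ generate it. In the sufficiency proof above, take $w_t$ to be a constant that minimizes $\langle n,\cdot\rangle$ over $Q_t$. The gradient is uniformly continuous on its compact domain. Hence each inequality \eqref{eq:hybrid} holds with an error $o(1/T)$, uniformly over rounds and histories. The errors sum to $o(1)$, and the rest of that proof gives $\Val_T(B,N)\to0$.
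\end{proof}

\end{document}
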